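# Micro and Market Sensitivities to Commodity Risk: Optimal Rates and Valid Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study heterogeneous sensitivities of commodity returns to own characteristics and to leave-one-out sector averages when macro risk is latent. Theorem 2 of Aslanidis et al. (2026) asserts $\sqrt T$-normality of all these sensitivities when $N/T\to c\in(0,\infty)$. We show that its rank condition cannot hold in that model, and we establish a replacement under primitive conditions. A new two-stage estimator is jointly asymptotically normal whenever $N,T\to\infty$ with $N/T^2\to0$, and its variance can be estimated. The rate is $\sqrt T$ for micro sensitivities and $\sqrt{T/N}$ for market sensitivities. Both rates are optimal, and the micro estimator attains the Gaussian efficiency bound. Individual market sensitivities are therefore consistently estimable over the model class exactly when $N/T\to0$, although their sector averages are $\sqrt T$-estimable whenever $N=O(T)$. Identification uses three sectors, heterogeneous micro sensitivities and a stability condition. None of the three can be dropped.

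## 1 Introduction

A commodity's return responds to its own trading conditions, to conditions elsewhere in its sector, and to the wider economy. Aslanidis, Bariviera, Kapetanios, Sarafidis and Ventouri (2026, henceforth ABKSV) model these layers in a heterogeneous panel with latent factors. Their main inferential result, Theorem 2, states that a defactored instrumental-variable (IV) estimator of each commodity's sensitivities is $\sqrt T$-consistent and asymptotically normal when $N/T\to c\in(0,\infty)$.

The market layer raises a difficulty. Its regressors are averages over $n$ commodities. Once the factors are removed, the variation that separates them has variance of order $1/n$. Feedback within the sector makes them correlated with the return error, also at order $1/n$. The endogeneity is thus as large as the signal, and so is the error in estimating the factors.

Our contribution is fourfold. First, we show that the rank condition behind ABKSV's theorem contradicts their other assumptions. Second, we construct an estimator that corrects for feedback and factor estimation, and derive its joint limit distribution under the single rate restriction $N/T^2\to0$. Third, we prove matching lower bounds. Fourth, we show by exact counterexamples that each identifying condition is needed.

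Our problem differs from those in the closest literature. Norkutė et al. (2021), Chen, Shin and Zheng (2022) and Chen et al. (2025) obtain normal limits for unit-specific slopes under a full-rank defactored design, which leave-one-out averages do not provide. The reflection problem is due to Manski (1993), and Lee (2004) showed that large interaction groups can slow convergence. Identification from uncorrelated shocks goes back to Graham (2008) and Gabaix and Koijen (2024). Qian (2023) identifies heterogeneous spillovers under a sign restriction, for a scalar outcome and fixed $N$, and shows that unknown factors destroy identification in that setting. Ramachandran (2026) finds the rate $\sqrt{T/N}$ for a granular IV estimator of a common elasticity. To our knowledge, no earlier result gives inference or optimal rates for heterogeneous endogenous and contextual effects in large groups with latent factors and feedback to the covariates.

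Two devices are borrowed. Instrumenting one factor proxy with another is classical (Madansky, 1964), and Kaddoura (2026) uses it for unit-specific slopes with fixed $N$. Reducing covariance restrictions to the choice of a rotation is familiar from structural vector autoregressions. The new step is to recover that rotation from heterogeneity in the micro sensitivities, pooling across the sector. The pooled estimate is precise enough to leave commodity-level inference unaffected, even when individual market sensitivities cannot be estimated consistently.

## 2 Model and Identification of Layered Sensitivities

### 2.1 Model Specification

There are $N$ commodities in sectors $\mathcal S_1,\dots,\mathcal S_J$, observed for $T$ periods. ABKSV's model is

$$r_{it}=\rho_ir_{-i,t}+\alpha_i'x_{it}+\beta_i'y_{it}+\gamma_i'f_t+\varepsilon_{it},\tag{1}$$

$$x_{it}=\phi_ir_{-i,t}+\Lambda_if_t+v_{it}.\tag{2}$$

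Here $x_{it}\in\mathbb R^K$ with $K\ge1$, and $r_{-i,t}$ and $y_{it}$ average $r_{jt}$ and $x_{jt}$ over the other members of $i$'s sector. We have used their spanning condition to express macro risk through the latent $f_t\in\mathbb R^k$. The object of interest is $\theta_i=(\alpha_i',b_i')'$, where $b_i=(\rho_i,\beta_i')'$ collects the market sensitivities.

We write $n$ for the size of the sector under discussion. Sums over $j$ run over that sector, and bars denote sector averages. Bold letters stack a series into a matrix with $T$ rows, and $\|\cdot\|$ is the spectral norm. Put $d=K+1$ and $P=(0,I_K)'\in\mathbb R^{d\times K}$.

With $w_{it}=(r_{it},x_{it}')'$ and $w_{-i,t}=(r_{-i,t},y_{it}')'$, the model reads

$$w_{it}=B_iw_{-i,t}+L_if_t+\eta_{it},\qquad B_i=\begin{pmatrix}\rho_i+\alpha_i'\phi_i&\beta_i'\\ \phi_i&0\end{pmatrix},\quad \eta_{it}=\begin{pmatrix}\varepsilon_{it}+\alpha_i'v_{it}\\ v_{it}\end{pmatrix},\tag{3}$$

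where $L_i$ stacks $\gamma_i'+\alpha_i'\Lambda_i$ and $\Lambda_i$. In particular, $P'B_iP=0$ and $b_i'=(1,-\alpha_i')B_i$.

Define $S_t=\sum_jw_{jt}$, $Q_i=I+B_i/(n-1)$, $A_i=I-Q_i^{-1}$ and $D=I-\sum_jA_j$. Rearranging (3) gives

$$w_{it}=A_iS_t+u_{it},\qquad u_{it}=\Gamma_if_t+e_{it},\qquad DS_t=\sum_ju_{jt},\tag{4}$$

with $\Gamma_i=Q_i^{-1}L_i$ and $e_{it}=Q_i^{-1}\eta_{it}$. Let $\Sigma_i=\operatorname{Var}(e_{it})$. For bounded coefficients, $D=I-\bar B+O(1/n)$. Hence $\det D=1-\mu+O(1/n)$, where

$$\mu=n^{-1}\sum_j(\rho_j+\alpha_j'\phi_j)+\bar\beta'\bar\phi$$

is the total feedback of the sector return on itself.

### 2.2 Conceptual Framework and Motivation

Let $\mathbf C_i=(\mathbf r_{-i},\mathbf x_i,\mathbf y_i)$. For instruments $\mathbf Z_i$ and an orthogonal projector $M_{\hat F}$ that removes estimated factors, ABKSV's Assumption 5 requires $T^{-1}\mathbf Z_i'M_{\hat F}\mathbf C_i$ to converge to a matrix of rank $2K+1$.

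**Proposition 1 (Failure of the rank condition).** *Let (2) hold and $n\to\infty$. Suppose the $v_{jt}$ are centred and independent across $j$, with bounded variances. Suppose that $\max_j\|\mathbf r_j\|/\sqrt T$, $n^{-1}\sum_j(\|\phi_j\|+\|\Lambda_j\|)$ and $T^{-1}\mathbf Z_i'M_{\hat F}\mathbf Z_i$ are $O_p(1)$, and that $\|M_{\hat F}\mathbf f\|=o_p(\sqrt T)$. Then every probability limit of $T^{-1}\mathbf Z_i'M_{\hat F}\mathbf C_i$ has rank at most $K+1$.*

*Proof.* See the Appendix.

Each hypothesis follows from ABKSV's assumptions or from their Lemma A.2. Their Theorem 2 therefore applies to no model in which $y_{it}$ is the leave-one-out average. Changing the instruments does not help.

Identification must come from the small variation that remains. Consider population moments net of the factors. By (4), regressing $w_{jt}$ on $S_t$ gives the coefficient $\Pi_j$ and residual variance $U_j$ in

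$$\Pi_j=A_j+\Sigma_j\Big(\sum_l\Sigma_l\Big)^{-1}D,\qquad U_j=\Sigma_j-\Sigma_j\Big(\sum_l\Sigma_l\Big)^{-1}\Sigma_j,\qquad D\operatorname{Var}(S_t)D'=\sum_l\Sigma_l.\tag{5}$$

The first equation displays the feedback bias, which is of the same order as $A_j$. The second determines the $\Sigma_j$ in large sectors. The third determines $D$ up to an orthogonal matrix, which we choose using the restrictions $P'B_jP=0$.

## 3 Cross-Sector Estimation Framework

**Stage 1: Latent Economy-Wide Risk**

Fix a target sector. Choose two other sectors as donors and label them $a=1,2$. Let $\hat{\mathbf F}_a$ contain the $k$ leading left singular vectors of the $T$-row matrix of all returns and characteristics in donor $a$. Define

$$M_0=I_T-\hat{\mathbf F}_1(\hat{\mathbf F}_2'\hat{\mathbf F}_1)^{-1}\hat{\mathbf F}_2',\qquad M=\tfrac12(M_0+M_0').$$

For two vector series $a_t$ and $a_t^*$, write $\langle a,a^*\rangle=T^{-1}\mathbf a'M\mathbf a^*$.

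**Stage 2: Micro and Market Sensitivities**

1. Compute $\hat\Pi_j=\langle w_j,S\rangle\langle S,S\rangle^{-1}$ and $\hat U_j=\langle w_j,w_j\rangle-\hat\Pi_j\langle S,w_j\rangle$.

2. Starting from $\hat U_j$, iterate to convergence
$$\hat\Sigma_j\leftarrow\hat U_j+\hat\Sigma_j\Big(\sum_l\hat\Sigma_l\Big)^{-1}\hat\Sigma_j.$$

3. For each $\tilde D$ with $\tilde D\langle S,S\rangle\tilde D'=\sum_l\hat\Sigma_l$ and $\det\tilde D>0$, put
$$\hat A_j(\tilde D)=\hat\Pi_j-\hat\Sigma_j\Big(\sum_l\hat\Sigma_l\Big)^{-1}\tilde D,\qquad \hat B_j(\tilde D)=(n-1)\{[I-\hat A_j(\tilde D)]^{-1}-I\}.$$
Let $\hat D$ minimise the norm of
$$\Psi(\tilde D)=n^{-1}\sum_j\hat\Sigma_jPP'\hat B_j(\tilde D)P.$$
This is a search over the rotation group $SO(d)$, whose dimension does not depend on $N$.

4. With $\hat B_i=\hat B_i(\hat D)$, $\hat Q_i=I+\hat B_i/(n-1)$ and $\hat\Omega_i=\hat Q_i\hat\Sigma_i\hat Q_i'$, set
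$$\hat\alpha_i=(P'\hat\Omega_iP)^{-1}P'\hat\Omega_i(1,0')',\qquad \hat b_i'=(1,-\hat\alpha_i')\hat B_i.$$

The proofs show that every step is well defined with probability approaching one.

For inference, let $\hat{\boldsymbol\eta}_i=M(\mathbf w_i-\mathbf w_{-i}\hat B_i')$ and $\hat\varepsilon_{it}=(1,-\hat\alpha_i')\hat\eta_{it}$. Let $\hat g_{it}$ stack $(P'\hat\Omega_iP)^{-1}P'\hat\eta_{it}$ and $\sqrt n\langle S,S\rangle^{-1}(M\mathbf S)_t$, where $(M\mathbf S)_t$ is the transposed $t$th row. Denote their uncentred sample autocovariances, with divisor $T$, by $\hat{\mathsf c}_\varepsilon(l)$ and $\hat{\mathsf C}_g(l)$. Define

$$\hat V_i=\sum_{|l|<L_T}(1-|l|/L_T)\,\hat{\mathsf c}_\varepsilon(l)\,\hat{\mathsf C}_g(l).$$

In the assumptions below, $c$ and $C$ are positive constants. All other features of the model, apart from $K$, $k$, $J$ and $(\psi_l)$, may vary with $(N,T)$.

**Assumption 1 (Idiosyncratic errors).** $(\varepsilon_{it},v_{it}')'=H_i(\nu_{it},\nu_{i,t-1},\dots)$, where the $\nu_{it}$ are i.i.d. over $t$ and independent across $i$. The processes $\varepsilon_i$ and $v_i$ are independent and centred, with eighth moments at most $C$. Replacing $\nu_{i,t-l}$ by an independent copy changes $(\varepsilon_{it},v_{it}')'$ by at most $\psi_l$ in $L^8$, where $\sum_l\psi_l<\infty$. Moreover, $\Sigma_{v,i}=\operatorname{Var}(v_{it})\ge cI$ and $\operatorname{Var}(\sum_ta_t\varepsilon_{it})\ge c\sum_ta_t^2$ for all finite real sequences $(a_t)$.

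**Assumption 2 (Common factors).** The factors are independent of the innovations, and $k$ is known. The eigenvalues of $\mathbf f'\mathbf f/T$ lie in $[c,C]$ with probability approaching one.

**Assumption 3 (Sector structure and loadings).** $J\ge3$. In every sector, $n\ge cN$ and $n^{-1}\sum_j\Lambda_j'\Lambda_j\ge cI_k$.

**Assumption 4 (Heterogeneous coefficients).** All coefficients and loadings are nonrandom, with norms at most $C$. In every sector, $n^{-1}\sum_j\|\alpha_j-\bar\alpha\|^2\ge c$.

**Assumption 5 (Stability).** In every sector, $\mu\le1-c$.

No rank condition on sample moments, central limit theorem or consistency of a variance estimator is assumed. Unlike ABKSV, we require stationary errors and bounded coefficients. We also take the factors to be independent of the errors, in place of their normalisation that sector returns are orthogonal to the factors.

To describe the limit, write the reduced form of donor $a$'s stacked observations as $G_af_t+e^\circ_{a,t}$. Define

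$$\zeta_t=\frac{\sqrt n}2\sum_{a=1,2}(G_a'G_a)^{-1}G_a'e^\circ_{a,t},\qquad h_{it}=\frac1{\sqrt n}\sum_{j\ne i}e_{jt}-\bar\Gamma\zeta_t,\qquad g_{it}=\begin{pmatrix}\Sigma_{v,i}^{-1}v_{it}\\ D'\bar\Sigma^{-1}h_{it}\end{pmatrix}.$$

The term $\zeta_t$ carries the factor estimation error. We use two rates,

$$\kappa=T^{-1/2}+\sqrt N/T,\qquad \omega=N^{-1/2}+N^{1/4}T^{-1/2}.$$

**Theorem 1 (Asymptotic Distribution of the Commodity-Specific Estimator).** *Let Assumptions 1–5 hold and $N,T\to\infty$ with $N/T^2\to0$. For any nonrandom choice of commodity $i$,*

$$\begin{pmatrix}\sqrt T\,(\hat\alpha_i-\alpha_i)\\ \sqrt{T/n}\,(\hat b_i-b_i)\end{pmatrix}=\frac1{\sqrt T}\sum_{t=1}^Tg_{it}\varepsilon_{it}+o_p(1).\tag{6}$$

*The eigenvalues of*

$$V_i=\sum_{l=-\infty}^{\infty}E(\varepsilon_{it}\varepsilon_{i,t-l})\,E(g_{it}g_{i,t-l}')$$

*are bounded away from zero and infinity, and $V_i^{-1/2}$ times the left side of (6) converges in distribution to $N(0,I_{2K+1})$. If $L_T\to\infty$ and $L_T\omega\to0$, then $\hat V_i-V_i\to_p0$.*

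*Proof.* See the Appendix.

**Remark 1.** The theorem covers $N/T\to0$ at any speed, $N/T\to c$, and $N/T\to\infty$ with $N=o(T^2)$. Wald intervals have correct asymptotic coverage in all three cases, although those for $b_i$ shrink only in the first. The estimator $\hat\alpha_i$ is first-order equivalent to the infeasible regression of $\alpha_i'v_{it}+\varepsilon_{it}$ on $v_{it}$. In ABKSV's sample, $\sqrt{n/T}$ lies between 0.15 and 0.20, whereas $T^{-1/2}\approx0.04$.

Averages of the sensitivities can be estimated more precisely.

**Proposition 2 (Mean Group Estimation).** *Under the conditions of Theorem 1, $n^{-1}\sum_j(\hat\theta_j-\theta_j)=O_p(\kappa)$ in every sector. In particular, the rate is $\sqrt T$ when $N=O(T)$.*

*Proof.* See the Appendix.

Suppose the $\theta_j$ are i.i.d. with mean $\theta$ and variance $\Sigma_\theta$, and the assumptions hold conditionally on the coefficients. If $N/T\to0$, then $\sqrt N\kappa\to0$. It follows that $N^{-1/2}\sum_{j=1}^N(\hat\theta_j-\theta)\to_dN(0,\Sigma_\theta)$.

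## 4 Optimality Results

### 4.1 Rates and Efficiency

**Theorem 2 (Lower Bounds).** *Let Assumptions 1–5 hold with errors that are Gaussian and i.i.d. over time. Let $N,T\to\infty$, and allow estimators to observe the factors.*

*(i) Fix $i$ and a coordinate of $b_i$. For large $N$ there is a second model, differing only in that coordinate and in $\gamma_i$, that satisfies the assumptions with constants $(c/2,2C)$ and has the following property. Under at least one of the two models, any estimator of the coordinate errs by at least $c_1\min\{1,\sqrt{N/T}\}$ with probability at least $1/4$. The constant $c_1>0$ does not depend on $(N,T)$. The same holds for a coordinate of $\alpha_i$, with error $c_1T^{-1/2}$.*

*(ii) If $\sigma_i^2=\operatorname{Var}(\varepsilon_{it})$ and $\Sigma_{v,i}$ are fixed, no regular estimator of $\alpha_i$ has asymptotic variance smaller than $\sigma_i^2\Sigma_{v,i}^{-1}$. The estimator $\hat\alpha_i$ attains this bound when $N/T^2\to0$.*

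*Proof.* See the Appendix.

Together, the two theorems show that $b_i$ is consistently estimable along every admissible sequence of models if and only if $N/T\to0$. When $N/T\to c>0$, the $\sqrt T$ conclusion is unattainable by any estimator.

### 4.2 The Identifying Conditions

**Proposition 3 (Necessity of the Identifying Conditions).** *Relax any one of the following and retain all other assumptions:*

*(i) replace $J\ge3$ by $J=2$;*

*(ii) replace $\mu\le1-c$ by $|1-\mu|\ge c$;*

*(iii) drop the lower bound on the dispersion of the $\alpha_j$.*

*Then, for all large even sector sizes and every $T$, there are two admissible models with the same distribution of the data whose values of $\rho_i$ differ by at least $1/4$.*

*Proof.* See the Appendix.

Parts (i) and (ii) adapt the loading-rescaling argument of Kaddoura (2026) and the sign ambiguity of Qian (2023). Part (iii) shows that slope heterogeneity is itself a source of identification.

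## 5 Concluding Remarks

Micro and market sensitivities are estimable at different rates, because a sector average has little variation beyond the common factors. We have given an estimator that attains both optimal rates and supports Wald inference whenever $N=o(T^2)$. For individual market sensitivities we prove rate optimality only, and the efficient variance remains open. We do not treat sectors in which $\mu$ tends to one, and we have not studied finite-sample performance.

## Appendix: Proofs of Theoretical Results

Constants may change from line to line. Lemmas A.1–A.5 are stated under the conditions of Theorem 1. All sector sizes are of order $N$, so $\kappa\to0$, $\omega\to0$, $\kappa=O(\omega)$ and

$$\kappa\sqrt{T/n}\asymp n^{-1/2}+T^{-1/2}.\tag{A.1}$$

The assumptions give $Q_j=I+O(1/n)$, $cI\le\Sigma_j\le CI$, $\det D>0$ and $\|D\|+\|D^{-1}\|\le C$.

For an array of matrices, write $|X|_p=(n^{-1}\sum_j\|X_j\|^p)^{1/p}$. Call a scalar series *standard* if it equals $\sum_{j=1}^Nc_j'(\varepsilon_{jt},v_{jt}')'$ for nonrandom $c_j$ with $\sum_j\|c_j\|^2\le C$. A vector series is standard if its coordinates are.

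**Lemma A.1.** *Let $a_t$ and $a_t^*$ be standard.*

*(a) For nonrandom $u\in\mathbb R^T$, $\|\sum_tu_ta_t\|_{L^8}\le C\|u\|$. Also $|Ea_ta^*_{t-l}|\le C\sum_s\psi_s\psi_{s+|l|}$.*

*(b) $\|\sum_{t\le T}(a_ta^*_{t-l}-Ea_ta^*_{t-l})\|_{L^4}\le C\sqrt T$, uniformly in $l$.*

*(c) Let $X_t$ be a sum of a fixed number of centred products $a_ta_t^*$, with long-run variance $\sigma^2\ge c$. Then $\sum_tX_t/(\sigma\sqrt T)\to_dN(0,1)$.*

*Proof.* Let $\nu_t$ collect all innovations at $t$. For a function $X_t$ of $(\nu_t,\nu_{t-1},\dots)$, let $\delta_p(l)$ be the $L^p$ norm of its change when $\nu_{t-l}$ is replaced by an independent copy.

A standard series and its change are both sums of independent centred terms. Burkholder's inequality therefore gives $\|a_t\|_{L^8}\le C$ and $\delta_8(l)\le C\psi_l$. By Hölder's inequality, $a_ta^*_{t-s}$ has $\delta_4(l)\le C(\psi_l+\psi_{l-s})$ for $s\ge0$, where $\psi_l=0$ for $l<0$.

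Write $X_t-EX_t=\sum_{l\ge0}\mathcal P_{t-l}X_t$, where $\mathcal P_s=E(\cdot\mid\nu_s,\nu_{s-1},\dots)-E(\cdot\mid\nu_{s-1},\dots)$. We have $\|\mathcal P_{t-l}X_t\|_{L^p}\le\delta_p(l)$ (Wu, 2005, Theorem 1). For fixed $l$ these terms are martingale differences in $t$, so

$$\Big\|\sum_tu_t(X_t-EX_t)\Big\|_{L^p}\le C\|u\|\sum_l\delta_p(l).$$

This and the orthogonality of the $\mathcal P_s$ give (a) and (b).

For (c), put $X_t^{(m)}=E(X_t\mid\nu_t,\dots,\nu_{t-m})$. For fixed $l$, the differences $X_t^{(l)}-X_t^{(l-1)}$ are orthogonal over $t$, with $L^2$ norm at most $\delta_2(l)$. Replacing $X_t$ by $X_t^{(m)}$ thus changes $T^{-1/2}\sum_tX_t$ by at most $C\sum_{l>m}\psi_l$ in $L^2$. For fixed large $m$, the $m$-dependent array has bounded fourth moments and normalised variance bounded below, so it obeys the central limit theorem (Berk, 1973). Now let $m\to\infty$. ∎

**Lemma A.2 (Factor removal).** *The series $\zeta_t$ is standard. The matrix $I-M$ has rank at most $2k$ and norm $O_p(1)$. Moreover,*

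$$\|\sqrt nM\mathbf f+\boldsymbol\zeta\|=O_p(\omega\sqrt T),\qquad \|\mathbf f'M\mathbf f\|=O_p(\kappa T/n).$$

*Proof.* Consider one donor and omit its index. By (4), the linear map from $(u_{jt})_j$ to $(w_{jt})_j$ and its inverse have bounded norms, because $\|A_j\|\le C/n$. Its data matrix is therefore $\mathbf W=\mathbf fG'+\mathbf E$, where $cnI\le G'G\le CnI$. Any combination of the columns of $\mathbf E$ with a nonrandom unit vector is standard. Hence so is $\zeta_t$.

Let $\mathbf E_0$ have rows $(e_{jt}')_j$. By Lemma A.1(a), $\|E(\mathbf E_0\mathbf E_0')\|\le Cn$. By independence across $j$, every entry of $\mathbf E_0\mathbf E_0'$ has variance at most $Cn$. Bounding the centred matrix by its Frobenius norm gives

$$\|\mathbf E\|\le C\|\mathbf E_0\|=O_p(\sqrt n+\sqrt T\,n^{1/4})=o_p(\sqrt{nT}).$$

Let $\mathbf W\mathcal V=\hat{\mathbf F}\mathcal D$ and $\mathbf W'\hat{\mathbf F}=\mathcal V\mathcal D$ describe the $k$ leading singular triplets. By Weyl's inequality, the diagonal entries of $\mathcal D$ are of exact order $\sqrt{nT}$. With $M_G=I-G(G'G)^{-1}G'$, we have $M_G\mathcal V=M_G\mathbf E'\hat{\mathbf F}\mathcal D^{-1}=o_p(1)$. The singular values of $H=G'\mathcal V$ are therefore of exact order $\sqrt n$.

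Put $\mathbf p=\mathbf W\mathcal VH^{-1}=\hat{\mathbf F}\mathcal DH^{-1}$, so that $\|\mathbf p\|=O_p(\sqrt T)$. Then

$$\mathbf p=\mathbf f+\mathbf p^\circ,\qquad \mathbf p^\circ=\mathbf EG(G'G)^{-1}+\mathbf E\Upsilon,\qquad \Upsilon=M_G\mathbf E'\mathbf p\,H\mathcal D^{-2}H^{-1}.$$

The factor $H\mathcal D^{-2}H^{-1}$ is $O_p(1/(nT))$. Thus $\|\mathbf E\Upsilon\|=O_p(T^{-1/2}+\sqrt{T/n})$, and $\|\mathbf p^\circ\|=O_p(\sqrt{T/n})$ because $n=o(T^2)$. Substitute this bound and $\|\mathbf E'\mathbf f\|=O_p(\sqrt{nT})$ into the formula for $\Upsilon$ to obtain

$$\|\Upsilon\|=O_p\big((nT)^{-1/2}+n^{-5/4}\big),\qquad \|\mathbf E\Upsilon\|=O_p\big(\omega\sqrt{T/n}\big).$$

Let $\mathbf q$ be any $T\times k$ matrix independent of this donor's errors. Lemma A.1(a), applied conditionally, gives $\|\mathbf q'\mathbf E\|=\|\mathbf q\|O_p(\sqrt n)$. Hence, by (A.1),

$$\|\mathbf q'\mathbf p^\circ\|=\|\mathbf q\|\,O_p(n^{-1/2}+\sqrt n\|\Upsilon\|)=\|\mathbf q\|\,O_p(\kappa\sqrt{T/n}).\tag{A.2}$$

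Now restore the donor index. We have $M_0=I-\mathbf p_1(\mathbf p_2'\mathbf p_1)^{-1}\mathbf p_2'$ and $\mathbf p_2'\mathbf p_1/T=\mathbf f'\mathbf f/T+o_p(1)$. This gives the rank and norm claims. Since $M_0\mathbf p_1=0$, (A.2) with $\mathbf q=\mathbf p_2$ yields

$$M_0\mathbf f=-M_0\mathbf p_1^\circ=-\mathbf p_1^\circ+O_p(\kappa\sqrt{T/n}).$$

The same holds for $M_0'$ with the donors exchanged. Averaging proves the first displayed claim. Finally, $\mathbf p_2'M_0=0$, so

$$\mathbf f'M_0\mathbf f=\mathbf p_2^{\circ\prime}\mathbf p_1^\circ-\mathbf p_2^{\circ\prime}\mathbf p_1(\mathbf p_2'\mathbf p_1)^{-1}\mathbf p_2'\mathbf p_1^\circ=O_p(\kappa T/n)+O_p(\kappa^2T/n),$$

by three applications of (A.2). ∎

For the target sector, define

$$z_t=n^{-1/2}DS_t=\sqrt n\,\bar\Gamma f_t+\xi_t,\qquad \xi_t=n^{-1/2}\sum_je_{jt},\qquad \Delta_j=\langle u_j,z\rangle-n^{-1/2}\Sigma_j.$$

Equation (4) gives the exact identities

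$$\hat\Pi_j=A_j+n^{-1/2}\langle u_j,z\rangle\langle z,z\rangle^{-1}D,\qquad \hat U_j=\langle u_j,u_j\rangle-\langle u_j,z\rangle\langle z,z\rangle^{-1}\langle z,u_j\rangle.\tag{A.3}$$

**Lemma A.3 (Sample moments).**

*(a) $\langle z,z\rangle=\bar\Sigma+O_p(\kappa)$. For bounded nonrandom scalars $c_j$, $n^{-1/2}\sum_jc_j\Delta_j=O_p(\kappa)$.*

*(b) The arrays $\Delta_j$ and $\langle u_j,u_j\rangle-\Sigma_j$ are $O_p(T^{-1/2})$ in $|\cdot|_4$ and at $j=i$. Their maxima over $j$ are $o_p(1)$.*

*(c) $\langle u_i,u_i\rangle=T^{-1}\sum_te_{it}e_{it}'+o_p(T^{-1/2})$ and $\sqrt T\Delta_i=T^{-1/2}\sum_te_{it}h_{it}'+o_p(1)$.*

*Proof.* Condition on the factors and the donors' errors. This fixes $M$ and leaves the law of the target's errors unchanged. For standard series $a_t,a_t^*$ built from the target's errors,

$$\begin{aligned}T\langle\lambda f+a,\lambda^*f+a^*\rangle={}&\lambda\mathbf f'M\mathbf f\lambda^{*\prime}+\lambda\mathbf f'M\mathbf a^*+\mathbf a'M\mathbf f\lambda^{*\prime}\\&+\mathbf a'\mathbf a^*-\mathbf a'(I-M)\mathbf a^*.\end{aligned}\tag{A.4}$$

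Lemma A.2 gives $\|M\mathbf f\|=O_p(\sqrt{T/n})$. Apply Lemma A.1 to each term, expanding $I-M$ in its at most $2k$ eigenvectors with nonzero eigenvalue. The conditional $L^4$ norm of $\langle\lambda f+a,\lambda^*f+a^*\rangle-Ea_ta_t^{*\prime}$ is then at most

$$O_p(1)\Big\{\frac{\|\lambda\|\|\lambda^*\|\kappa}n+\frac{\|\lambda\|+\|\lambda^*\|}{\sqrt{nT}}+\frac1{\sqrt T}\Big\}.$$

The $O_p(1)$ factor depends only on the conditioning variables and is common to all pairs of series.

The loadings of $z_t$ and $n^{-1/2}\sum_jc_ju_{jt}$ are $O(\sqrt n)$, which gives (a). Those of $u_{jt}$ are $O(1)$, and $\kappa/\sqrt n=o(T^{-1/2})$. This gives the rates in (b). The maxima are at most $n^{1/4}|\cdot|_4=O_p(n^{1/4}T^{-1/2})=o_p(1)$.

For $\langle u_i,u_i\rangle$, every term of (A.4) except the fourth is $o_p(\sqrt T)$. For $\langle u_i,z\rangle$, the first, second and fifth terms are $o_p(\sqrt T)$. The third is $-\mathbf e_i'\boldsymbol\zeta\bar\Gamma'+O_p(\omega\sqrt T)$, by Lemmas A.1(a) and A.2. The fourth, after subtracting $T\Sigma_i/\sqrt n$, is $\sum_te_{it}(\xi_t-e_{it}/\sqrt n)'+O_p(\sqrt{T/n})$. This proves (c). ∎

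**Lemma A.4 (Error variances).** *With probability approaching one, Step 2 converges. The array $\hat\Sigma_j-\Sigma_j$ is $O_p(T^{-1/2})$ in $|\cdot|_4$, its maximum is $o_p(1)$, and*

$$\hat\Sigma_i=T^{-1}\sum_te_{it}e_{it}'+o_p(T^{-1/2}).$$

*Proof.* With $U_j$ as in (5), identity (A.3) and Lemma A.3 give, uniformly in $j$,

$$\big\|\hat U_j-U_j-(\langle u_j,u_j\rangle-\Sigma_j)\big\|\le O_p(1)\big(\|\Delta_j\|/\sqrt n+\|\Delta_j\|^2+\kappa/n\big).\tag{A.5}$$

Thus $\hat U_j-U_j$ satisfies the bounds in Lemma A.3(b).

Let $c_0$ bound the eigenvalues of all $\Sigma_j$ from below. Let $\mathcal B$ be the set of symmetric arrays with $\max_j\|X_j-\Sigma_j\|\le c_0/2$, and put $\Phi_j(X)=n^{-1}X_j\bar X^{-1}X_j$. On $\mathcal B$,

$$\|\Phi_j(X)\|\le C/n,\qquad \|\Phi_j(X)-\Phi_j(Y)\|\le(C/n)\big(\|X_j-Y_j\|+|X-Y|_1\big).$$

With probability approaching one, $\hat U\in\mathcal B$ and $X\mapsto\hat U+\Phi(X)$ is a contraction of $\mathcal B$ in the maximum norm. So the iteration converges. Subtracting $\Sigma_j=U_j+\Phi_j(\Sigma)$ from the fixed-point equation gives

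$$\|\hat\Sigma_j-\Sigma_j-(\hat U_j-U_j)\|\le(C/n)\big(\|\hat\Sigma_j-\Sigma_j\|+|\hat\Sigma-\Sigma|_1\big).$$

The rates follow by absorbing the right side, first in $|\cdot|_4$ and then for each $j$. The expansion follows from (A.5) and Lemma A.3(c). ∎

Write $\hat\Sigma_\bullet=n^{-1}\sum_j\hat\Sigma_j$. Since $D\langle S,S\rangle D'=n\langle z,z\rangle$ and $\det D>0$, the candidates in Step 3 are exactly

$$\tilde D=\hat\Sigma_\bullet^{1/2}R\,\langle z,z\rangle^{-1/2}D,\qquad R\in SO(d).$$

We index them by $R$, and let $\hat R$ correspond to $\hat D$. Put $\mathcal E(R)=\bar\Sigma^{-1/2}(I-R)\bar\Sigma^{-1/2}$. By (A.3) and Lemmas A.3 and A.4,

$$\hat A_j(R)-A_j=n^{-1}\Xi_j(R)D,\qquad \Xi_j(R)=\sqrt n\,\Delta_j\langle z,z\rangle^{-1}+\Sigma_j\mathcal E(R)+\varrho_j(R),\tag{A.6}$$

where $\|\varrho_j(R)\|\le O_p(1)(\kappa+\|\hat\Sigma_j-\Sigma_j\|)$ uniformly in $j$ and $R$. In particular, $\sup_{j,R}\|\Xi_j(R)\|/n=o_p(1)$. The inverses in Step 3 therefore exist, and a minimiser exists by compactness. Expanding the inverse around $(I-A_j)^{-1}=Q_j$ gives

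$$\hat B_j(R)-B_j=(1-1/n)\,Q_j\Xi_j(R)DQ_j+O(\|\Xi_j(R)\|^2/n).\tag{A.7}$$

**Lemma A.5 (The rotation).** *For bounded nonrandom matrices $C_j$, uniformly in $R$,*

$$n^{-1}\sum_jC_j\{\hat B_j(R)-B_j\}=\Big(n^{-1}\sum_jC_j\Sigma_j\Big)\mathcal E(R)D+O(\|I-R\|/n)+O_p(\kappa).\tag{A.8}$$

*Moreover, $\|\hat R-I\|=O_p(\kappa)$.*

*Proof.* Insert (A.6) into (A.7) and average. Each entry of the term involving $\Delta_j$ is a finite sum of entries of $\langle z,z\rangle^{-1}$ times entries of sums $n^{-1/2}\sum_jc_j\Delta_j$. It is $O_p(\kappa)$ by Lemma A.3(a). The $\varrho_j$ term is $O_p(\kappa)$ by Lemma A.4.

In the $\mathcal E(R)$ term, replacing $Q_j$ by $I$ and $1-1/n$ by $1$ costs $O(\|I-R\|/n)$. Since $\|I-R\|\le2$, the quadratic remainder is at most

$$C|\Xi(R)|_2^2/n\le O_p(T^{-1}+\kappa^2/n)+C\|I-R\|/n.$$

This proves (A.8).

Next, $\sup_R|\hat B(R)-B|_2=O_p(1+\sqrt{n/T})$ and $P'B_jP=0$. By Cauchy–Schwarz, replacing $\hat\Sigma_j$ by $\Sigma_j$ in $\Psi$ costs $O_p(T^{-1/2})O_p(1+\sqrt{n/T})=O_p(\kappa)$. Taking $C_j=\Sigma_jPP'$ in (A.8) gives

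$$\Psi(R)=\mathcal K\,\mathcal E(R)DP+O(\|I-R\|/n)+O_p(\kappa),\qquad \mathcal K=n^{-1}\sum_j\Sigma_jPP'\Sigma_j.\tag{A.9}$$

We bound the leading term from below in two steps.

First, $P'\Sigma_j=\Sigma_{v,j}(\alpha_j,I_K)+O(1/n)$. For a unit vector $(a_0,a')'$,

$$n^{-1}\sum_j\|\alpha_ja_0+a\|^2=a_0^2\,n^{-1}\sum_j\|\alpha_j-\bar\alpha\|^2+\|\bar\alpha a_0+a\|^2.$$

By Assumption 4 this is bounded away from zero. Hence $\mathcal K\ge cI$ for large $n$.

Second, any $R\in SO(d)$ is orthogonally similar to a block-diagonal matrix of planar rotations and ones, since its eigenvalues $-1$ come in pairs. The largest singular value of $I-R$ thus has multiplicity at least two. Its right singular space contains a unit vector in the $(d-1)$-dimensional column space of $\bar\Sigma^{-1/2}DP$. The singular values of that matrix are bounded away from zero, so

$$\|(I-R)\bar\Sigma^{-1/2}DP\|\ge c\|I-R\|.$$

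Combining these bounds with (A.9) and the minimising property of $\hat R$,

$$(c-C/n)\|I-\hat R\|\le\|\Psi(\hat R)\|+O_p(\kappa)\le\|\Psi(I)\|+O_p(\kappa)=O_p(\kappa).\qquad∎$$

**Proof of Proposition 1.** Since $r_{-j,t}-r_{-i,t}=(r_{it}-r_{jt})/(n-1)$, averaging (2) over $j\ne i$ gives

$$y_{it}-\bar\phi_{-i}r_{-i,t}=\bar\Lambda_{-i}f_t+\bar v_{-i,t}+(n-1)^{-2}\sum_{j\ne i}\phi_j(r_{it}-r_{jt}).$$

Stacked over $t$, the last two terms have norms $O_p(\sqrt{T/n})$ and $O_p(\sqrt T/n)$. With $\mathcal N=(-\bar\phi_{-i},0,I_K)'$, it follows that $\|M_{\hat F}\mathbf C_i\mathcal N\|=o_p(\sqrt T)$. By Cauchy–Schwarz, $T^{-1}\mathbf Z_i'M_{\hat F}\mathbf C_i\mathcal N=o_p(1)$. Since $\mathcal N'\mathcal N\ge I_K$, the $K$ smallest of the $2K+1$ singular values of $T^{-1}\mathbf Z_i'M_{\hat F}\mathbf C_i$ tend to zero in probability. ∎

**Proof of Theorem 1.** *Linear expansion.* Write $\Xi_i=\Xi_i(\hat R)$. By (A.6) and Lemma A.5,

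$$\Xi_i=\sqrt n\,\Delta_i\langle z,z\rangle^{-1}+O_p(\kappa)=O_p(\sqrt{n/T}).$$

Then (A.1), (A.7) and Lemma A.3(c) give

$$\sqrt{T/n}\,(\hat B_i-B_i)=T^{-1/2}\sum_te_{it}h_{it}'\,\bar\Sigma^{-1}D+o_p(1).\tag{A.10}$$

In particular, $\hat Q_i-Q_i=O_p((nT)^{-1/2})$. Lemma A.4 now yields $\hat\Omega_i=T^{-1}\sum_t\eta_{it}\eta_{it}'+o_p(T^{-1/2})$. We have $P'\eta_{it}=v_{it}$, $(1,-\alpha_i')\eta_{it}=\varepsilon_{it}$ and

$$\hat\alpha_i-\alpha_i=(P'\hat\Omega_iP)^{-1}P'\hat\Omega_i(1,-\alpha_i')'.$$

The first block of (6) follows. For the second block,

$$\hat b_i'-b_i'=(1,-\hat\alpha_i')(\hat B_i-B_i)-(\hat\alpha_i-\alpha_i)'(\phi_i,0).$$

The last term is $O_p(T^{-1/2})=o_p(\sqrt{n/T})$. Apply (A.10) and $e_{it}=\{I+O(1/n)\}\eta_{it}$ to the first term.

*Limit distribution.* The standard series $\varepsilon_i$, $v_i$ and $h_i$ are centred and mutually independent. Hence $g_{it}\varepsilon_{it}$ is centred with long-run variance $V_i$, which is bounded by Lemma A.1(a). Also $\operatorname{Var}(h_{it})\ge\bar\Sigma-\Sigma_i/n$, so $\operatorname{Var}(g_{it})\ge cI$. Conditioning on $g_i$ and using Assumption 1 gives $V_i\ge c\operatorname{Var}(g_{it})$. Lemma A.1(c) and the Cramér–Wold device give the normal limit.

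*Variance estimation.* The definitions imply

$$w_{it}-\hat B_iw_{-i,t}=\hat Q_i(u_{it}-n^{-1/2}\Xi_iz_t),\qquad \sqrt n\langle S,S\rangle^{-1}(M\mathbf S)_t=D'\langle z,z\rangle^{-1}(M\mathbf z)_t.$$

By Lemmas A.1 and A.2, $\|M\mathbf u_i-\mathbf e_i\|$ and $\|M\mathbf z-\mathbf h_i\|$ are $O_p(\omega\sqrt T)$. Since $n^{-1/2}\Xi_i=O_p(T^{-1/2})$, the same bound holds for $\|\hat{\boldsymbol\varepsilon}_i-\boldsymbol\varepsilon_i\|$ and $\|\hat{\mathbf g}_i-\mathbf g_i\|$.

By Cauchy–Schwarz, using these estimates changes each sample autocovariance by $O_p(\omega)$, uniformly in the lag. By Lemma A.1, the sampling errors of the true series' autocovariances sum to $O_p(L_T/\sqrt T)$ over $|l|<L_T$. Thus $\hat V_i$ is within $O_p(L_T\omega)$ of the Bartlett-weighted population sum. That sum differs from $V_i$ by $o(1)$, because the autocovariances have a fixed summable envelope. ∎

**Proof of Proposition 2.** By (A.6) and Lemma A.5, $|\Xi(\hat R)|_2=O_p(\sqrt{n/T})$. Hence $|\hat\Omega-\Omega|_2=O_p(T^{-1/2})$, where $\Omega_j=\operatorname{Var}(\eta_{jt})$, and the maximum error is $o_p(1)$. It follows that $|\hat\alpha-\alpha|_2=O_p(T^{-1/2})$. Next,

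$$\hat b_j'-b_j'=(1,-\alpha_j')(\hat B_j-B_j)-(0,(\hat\alpha_j-\alpha_j)')\hat B_j.$$

The average of the first term is $O_p(\kappa)$ by Lemma A.5 with $C_j=(1,-\alpha_j')$. The average of the second is at most $|\hat\alpha-\alpha|_2|\hat B|_2=O_p(T^{-1/2})O_p(1+\sqrt{n/T})=O_p(\kappa)$. ∎

**Proof of Theorem 2.** Under the given model $\mathbb P_0$, write the regressors in reduced form as $(x_{it}',w_{-i,t}')'=\lambda f_t+c_t^\circ$, where $\|\lambda\|\le C$. By (4), the market block of $c_t^\circ$ is

$$\frac1{n-1}\Big\{(I-A_i)D^{-1}\sum_je_{jt}-e_{it}\Big\},$$

which has variance $O(1/n)$. The micro block is $v_{it}$ plus a term with variance $O(1/n)$.

Let $\mathbb P_\delta$ replace $(\theta_i,\gamma_i)$ by $(\theta_i+\delta,\gamma_i-\lambda'\delta)$. For $\|\delta\|$ below a small constant, this changes $\mu$ and the dispersion of the $\alpha_j$ by $O(1/n)$, so the new model is admissible.

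The errors implied by the data are the same under both models, except that $\varepsilon_{it}$ becomes $\varepsilon_{it}-\delta'c_t^\circ$. The Jacobian of this change is $1-\tau$, where $\tau=\operatorname{Cov}(\delta'c_t^\circ,\varepsilon_{it})/\sigma_i^2$. Given the factors,

$$\log\frac{d\mathbb P_\delta}{d\mathbb P_0}=\sum_t\Big\{\log(1-\tau)+\frac{\varepsilon_{it}\delta'c_t^\circ}{\sigma_i^2}-\frac{(\delta'c_t^\circ)^2}{2\sigma_i^2}\Big\}.\tag{A.11}$$

We have $\tau^2\le\operatorname{Var}(\delta'c_t^\circ)/\sigma_i^2$, and $-\log(1-\tau)-\tau\le\tau^2$ for $|\tau|\le1/2$. Therefore

$$\mathrm{KL}(\mathbb P_0\|\mathbb P_\delta)\le\frac{3T\operatorname{Var}(\delta'c_t^\circ)}{2\sigma_i^2}.$$

(i) The bound is at most $CT\|\delta\|^2/N$ for a market coordinate and $CT\|\delta\|^2$ for a micro coordinate. Take $\|\delta\|=2c_1\min\{1,\sqrt{N/T}\}$ or $2c_1T^{-1/2}$, respectively. For small $c_1$, Pinsker's inequality bounds the total variation distance by $1/2$. An estimate cannot lie at distance less than $\|\delta\|/2$ from both parameter values. The two error probabilities thus sum to at least $1/2$.

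(ii) Take $\delta=(a'/\sqrt T,0')'$. Then $T\tau^2=O(1/n)$, and (A.11) equals

$$\sigma_i^{-2}T^{-1/2}\sum_ta'v_{it}\varepsilon_{it}-\frac{a'\Sigma_{v,i}a}{2\sigma_i^2}+o_p(1).$$

This submodel is locally asymptotically normal with information $\Sigma_{v,i}/\sigma_i^2$. By the convolution theorem (van der Vaart, 1998, Chapter 8), the limit law of a regular estimator is $N(0,\sigma_i^2\Sigma_{v,i}^{-1})$ convolved with another law. By (6), $\hat\alpha_i$ is asymptotically linear in this score and has exactly that normal limit. ∎

**Proof of Proposition 3.** Take $K=k=1$, equal even sector sizes, and i.i.d. standard normal factors. The errors $e_{jt}$ are Gaussian and independent over $j$ and $t$. A Gaussian system (4) with $P'B_jP=0$ is of the form (1)–(2): take $\alpha_j$ to be the regression coefficient of the first coordinate of $Q_je_{jt}$ on the second.

*Parts (i) and (ii).* Let $a_j$ alternate between 0 and 1, and set

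$$\Sigma_j=\begin{pmatrix}1+a_j&a_j\\a_j&1\end{pmatrix},\qquad c_j=\tfrac23(1+a_j,\,a_j)'.$$

For a sector parameter $\tau\in\{-1,\tfrac12,1\}$, let $\ell=\{1-3/(2n\tau^2)\}^{1/2}$ and

$$w_{jt}=(1-\tau)c_j\bar r_t+\tau\ell c_jf_t+e_{jt}.$$

The second column of $A_j$ is zero, and hence so is that of $B_j$. Up to $O(1/n)$,

$$\alpha_j=a_j,\qquad \Lambda_j=\tfrac23\tau\ell a_j,\qquad \mu=1-\tau,\qquad \rho_j=\tfrac23(1-\tau).$$

Let $\bar e_t$ be the sector average of the first coordinate of $e_{jt}$. Then

$$\bar r_t=\ell f_t+\bar e_t/\tau,\qquad w_{jt}=c_j\bar r_t+(e_{jt}-c_j\bar e_t).$$

The terms in parentheses are independent of $(f_t,\bar e_t)$ and do not involve $\tau$. Also $\operatorname{Var}(\bar r_t)=1$. The law of the data thus depends on the sector parameters only through the products $\ell_s\ell_{s'}$ for $s\ne s'$.

With two sectors, $(\tau_1,\tau_2)=(1,\tfrac12)$ and $(\tfrac12,1)$ give the same law, while $\rho_j$ differs by $1/3+O(1/n)$. This proves (i). With any number of sectors, $\tau=1$ and $\tau=-1$ give the same law, while $\rho_j$ differs by $4/3+O(1/n)$. This proves (ii).

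*Part (iii).* Take $\Sigma_j=I_2$, $\Gamma_j=(0,(-1)^j)'$ and $A_j=(I-D)/n$. Writing $\bar e_t$ now for the vector average,

$$w_{jt}=\Gamma_jf_t+(e_{jt}-\bar e_t)+D^{-1}\bar e_t.$$

The law of the data depends on $D$ only through $D'D$. This product is constant, and $\det D=1$, along

$$D(s)=\begin{pmatrix}\cos s&\sin s\\-\sin s&\cos s\end{pmatrix}\begin{pmatrix}1&-1\\0&1\end{pmatrix}.$$

The restriction $P'B_jP=0$ is equivalent to $D_{22}-1=D_{12}D_{21}/(n-1+D_{11})$. It holds at $s=0$. Since $D_{22}-1=\sin s+\cos s-1$ has a simple zero at $\pi/2$, the intermediate value theorem gives a second solution $s=\pi/2+O(1/n)$.

In both models the $\alpha_j$ are homogeneous, $\mu=O(1/n)$ and $\Lambda_j=(-1)^j+O(1/n)$. Up to $O(1/n)$, $(\rho_j,\beta_j)$ equals $(0,1)$ in the first model and $(1,-1)$ in the second. ∎
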